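# A Short Proof of Adversarial Generalization Bounds for Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Cao, Li, Chen and Lan state a Rademacher bound on the adversarial risk of multi-layer Vision Transformers (ViTs). We prove this bound, with necessary corrections, from a perturbation estimate for one block and one application of the Sudakov–Fernique inequality. The proof uses no covering numbers, entropy integrals or layer peeling.

The statement cannot be proved in its printed generality, because both of its inequalities have counterexamples. Our corrected version takes the upper bounds on the input, activation and block norms to be at least one, and restores two missing factors. It keeps the architecture, depth, activations and attack model, and adds no sparsity assumption. It follows from a general bound that holds for all values of the norm bounds, does not depend on the sequence length, and also applies to the exact adversarial loss.

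## 1 Introduction

ViTs classify an image by applying self-attention to its patches, and small changes to those patches can change the prediction. This raises the question of when robustness on a training sample carries over to new data.

Jiang et al. address it in their main result, Theorem 4.8, which concerns ViTs of any depth. They subtract a worst-case error $\Lambda$ from the margin and bound the Rademacher complexity of the resulting surrogate loss. The method outlined in their main text applies contraction and then estimates the complexities of the margin and of $\Lambda$ separately. (Their appendices were not available to us.) Other analyses of deep Transformers construct a cover for each weight matrix, compose the covers and evaluate an entropy integral.

Neither construction is needed here. The loss is Lipschitz in the weights, so its Gaussian process is dominated by one that is *linear* in the weights. Moreover, $\Lambda$ does not depend on the input. It can therefore be treated as one more real parameter, and its formula plays no part in the complexity estimate. Our contributions are as follows.

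- We bound the complexity of the surrogate loss and of the exact adversarial loss by the Gaussian widths of the weight sets (Theorem 4.3).
- We deduce the corrected theorem of Jiang et al. with an explicit constant (Theorem 4.5). Under additional $\ell_1$ constraints we obtain the rate $\sqrt{\log(d)/n}$, with no factor $\log n$ (Corollary 4.7).
- We show that the printed theorem is false, and that dropping any one of our three amendments leaves it false or vacuous (Remark 4.6 and Section 5).

| Reference | Model | Adversarial | Technique |
|---|---|---|---|
| [Edelman et al., 2022] | Transformer | No | Layer-wise covers, entropy integral |
| [Trauger and Tewari, 2024] | Transformer | No | Layer-wise covers, entropy integral |
| [Sakai and Imaizumi, 2026] | Transformer | No | Schatten-norm covers, entropy integral |
| [Xiao et al., 2026] | Fully connected | Yes | Covers of the weight space |
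| [Jiang et al.] | Transformer | Yes | Contraction, two complexity estimates |
| This paper | Transformer | Yes | One Gaussian comparison |

Table 1: Proof techniques for related bounds.

## 2 Related Work

### 2.1 Adversarial Generalization

Yin et al. [2019] studied adversarial Rademacher complexity for linear classifiers and, through a surrogate loss, for networks with one hidden layer. The shifted-margin surrogate used here is that of Jiang et al., who follow Wen et al. [2025]. Xiao et al. [2026] treated the exact adversarial loss of deep fully connected networks by covering the weight space. We use their observation that maximizing over attacks preserves Lipschitz continuity in the weights.

### 2.2 Complexity of Transformers and Deep Networks

Edelman et al. [2022] proved perturbation and covering bounds for essentially the architecture considered here. Our Lemma 4.1 is a variant of their perturbation estimates. Trauger and Tewari [2024] removed the dependence on sequence length, in particular under the entrywise $\ell_1$ constraints of our Corollary 4.7. Sakai and Imaizumi [2026] obtained non-adversarial bounds that, under spectral constraints alone, depend more mildly on dimension and depth than ours, at the cost of logarithmic factors.

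Generalization bounds based on Lipschitz parametrization appear, for example, in [Long and Sedghi, 2020]. Bartlett and Mendelson [2002] used Gaussian comparison to remove a Lipschitz map from a complexity, and we apply that idea to the whole map from weights to losses. Our second counterexample is a deterministic version of the idea by which Vardi et al. [2022] showed that spectral constraints do not give width-independent bounds.

## 3 Problem Formulation

**Notations.** For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_1$ the largest $\ell_1$ norm of a column, and $\|\cdot\|_{1,1}$ the sum of the absolute entries. We write $\|H\|_{\rm row}$ for the largest Euclidean norm of a row, so that $\|HW\|_{\rm row}\le\|H\|_{\rm row}\|W\|_2$.

**Preliminaries.** The sample $S=\{(X^i,y^i)\}_{i=1}^n$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb R^{m\times d}\times[K]$, where $K\ge2$. The first row of $X$ is a fixed class token and the other rows are patches, so $m\ge2$. We assume $\|X\|_{\rm row}\le B_X$ almost surely.

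Let $\sigma$ be an entrywise $L_\sigma$-Lipschitz activation with $\sigma(0)=0$, and let $\Pi$ project each row onto the unit ball. With softmax applied to each row, a block is the map

$$T(H)=\Pi\Big((\sigma\circ\Pi\circ\sigma)\big(\operatorname{softmax}(HW_{QK}H^\top)\,HW_V\big)\,W_C\Big),$$

where $W_{QK}\in\mathbb R^{d\times d}$, $W_V\in\mathbb R^{d\times d_1}$ and $W_C\in\mathbb R^{d_1\times d}$. The network computes $H_0=X$ and $H_l=T_l(H_{l-1})$ for $l\in[L]$. Its scores are $f_\Theta(X)=w^\top h$, where $h^\top$ is the first row of $H_L$ and $w\in\mathbb R^{d\times K}$ has columns $w_k$.

The parameter set $\mathcal P$ is defined by positive bounds

$$\|W_{QK}^{(l)}\|_2\le B_{QK}^{(l)},\quad \|W_V^{(l)}\|_2\le B_V^{(l)},\quad \|W_C^{(l)}\|_2\le B_C^{(l)},\quad \|w\|_2\le B_w .$$

We also list these matrices as $\Theta=(W_1,\dots,W_{3L+1})$ and their bounds as $B_1,\dots,B_{3L+1}$.

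The margin is $M_\Theta(X,y)=f_\Theta(X)_y-\max_{k\ne y}f_\Theta(X)_k$, and the ramp function is $\phi_\gamma(u)=\min\{1,\max\{0,1-u/\gamma\}\}$ for fixed $\gamma>0$. Let $\mathcal B^\epsilon_\infty(X)$ be the set of matrices within $\epsilon$ of $X$ in every entry. The adversarial loss, and the surrogate loss with *shift* $\Lambda(\Theta)\ge0$, are

$$\widetilde\ell_\Theta(X,y)=\max_{\widetilde X\in\mathcal B^\epsilon_\infty(X)}\phi_\gamma\big(M_\Theta(\widetilde X,y)\big),\qquad \widehat\ell_\Theta(X,y)=\phi_\gamma\big(M_\Theta(X,y)-\Lambda(\Theta)\big).$$

For $\mathcal T\subseteq\mathcal P$, the corresponding loss classes are $\widetilde\ell_{\mathcal T}$ and $\widehat\ell_{\mathcal T}$. The robust risk $R_\epsilon(\Theta)$ is the probability that some $\widetilde X\in\mathcal B^\epsilon_\infty(X)$ is misclassified.

**Definition 3.1.** With independent uniform signs $s_i$, the empirical Rademacher complexity of a class $\mathcal H$ is $\mathfrak R_S(\mathcal H)=\frac1n\mathbb E\sup_{q\in\mathcal H}\sum_i s_i\,q(X^i,y^i)$.

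We quote two textbook results.

**Lemma 3.2** ([Mohri et al., 2018, Theorem 3.3]). *Let $\mathcal H$ consist of functions into $[0,1]$. With probability at least $1-\delta$, every $q\in\mathcal H$ satisfies*
$$\mathbb E q\le\frac1n\sum_i q(X^i,y^i)+2\mathfrak R_S(\mathcal H)+3\sqrt{\frac{\log(2/\delta)}{2n}}.$$

**Lemma 3.3** (Sudakov–Fernique; [Vershynin, 2018, Theorem 7.2.11]). *If centered Gaussian processes satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Z_a-Z_b)^2$ for all indices $a,b$, then $\mathbb E\sup_aY_a\le\mathbb E\sup_aZ_a$.*

**The statement of Jiang et al.** Their bound on the complexity of the class contains norms of individual weights. We read each such norm as its supremum over the class. In particular,

$$N:=\sup_{\mathcal P}\|W_V^{(1)\top}\|_1=\sqrt{d_1}\,B_V^{(1)},\qquad N':=\sup_{\mathcal P}\|W_V^{(1)}\|_1=\sqrt d\,B_V^{(1)}.$$

With $P=L_\sigma^L\prod_lB_C^{(l)}B_V^{(l)}$, the quantities in their Lemma 4.6 and Theorem 4.8 become

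$$\Psi=P\sqrt m\,B_X,\qquad \Psi'=\frac{PN'}{B_V^{(1)}}\big(\sqrt d\,B_X+\epsilon\big),$$

$$\Omega=\prod_{l=1}^L\big(1+B_{QK}^{(l)}\Psi(\Psi+\Psi')\big),\qquad \Lambda_0(\Theta)=P\,\Omega\max_k\|w_k\|_1 .$$

Their theorem makes two assertions for the shift $\Lambda=\Lambda_0$. First, with probability at least $1-\delta$, every $\Theta\in\mathcal P$ satisfies

$$R_\epsilon(\Theta)\le\frac1n\sum_{i=1}^n\mathbb 1\{M_\Theta(X^i,y^i)\le\gamma+\Lambda(\Theta)\}+2\mathfrak R_S(\widehat\ell_{\mathcal P})+3\sqrt{\frac{\log(2/\delta)}{2n}}. \tag{1}$$

Second, with $c$ denoting the constant in their $\mathcal O(\cdot)$,

$$\mathfrak R_S(\widehat\ell_{\mathcal P})\le\frac{c^LPB_X}{\gamma\sqrt n}\Big(2K\sqrt{2\log 2d}\;N\Omega+\sqrt m\,B_w\Big). \tag{2}$$

In the printed version of (1), the true-class score is evaluated at an undefined $\widetilde X^i$. We read this as $X^i$, in agreement with their surrogate loss and their single-layer theorem.

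## 4 Main Results

### 4.1 Perturbation Analysis for a Single Block

All the information we need about attention is in the following estimate. Only one of its two inputs has to be bounded, so it serves both for changes of weights and for attacks of any size.

**Lemma 4.1.** *Let $T,T'$ be blocks whose weights $(Q,V,C)$ and $(Q',V',C')$ obey the bounds $(B_{QK},B_V,B_C)$. Suppose $r:=\|H\|_{\rm row}\le\rho$, and put*

$$\kappa=\max\{3,\,1+3B_{QK}\rho^2\},\qquad\lambda=L_\sigma^2B_CB_V\kappa,$$

$$\eta=\frac{\|Q-Q'\|_2}{B_{QK}}+\frac{\|V-V'\|_2}{B_V}+\frac{\|C-C'\|_2}{B_C}.$$

*Then $\|T(H)\|_{\rm row}\le\lambda r$ and, for every $H'$,*

$$\|T(H)-T'(H')\|_{\rm row}\le\lambda\big(\|H-H'\|_{\rm row}+r\eta\big).$$

The proofs of this lemma and the next are in Appendix A.

### 4.2 Adversarial Generalization for Multi-Layer ViTs

Let $\kappa_l,\lambda_l$ be the constants of Lemma 4.1 for block $l$, taking $\rho=B_X$ for $l=1$ and $\rho=1$ for $l>1$. Set

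$$\Gamma=\prod_{l=1}^L\lambda_l,\qquad D=2B_w\Gamma B_X,\qquad\Lambda_*(\Theta)=2\epsilon\sqrt d\;\Gamma\max_k\|w_k\|_2 .$$

**Lemma 4.2.** *Let $\Theta,\Theta'\in\mathcal P$, $\|X\|_{\rm row}\le B_X$ and $\widetilde X\in\mathcal B_\infty^\epsilon(X)$. Then*

- *(a) $|M_\Theta(X,y)|\le D$;*
- *(b) $|M_\Theta(X,y)-M_{\Theta'}(X,y)|\le D\sum_j\|W_j-W_j'\|_2/B_j$;*
- *(c) $|M_\Theta(X,y)-M_\Theta(\widetilde X,y)|\le\Lambda_*(\Theta)$.*

For nonempty $\mathcal T\subseteq\mathcal P$, define the normalized Gaussian widths
$$\omega_j=\mathbb E\sup_{\Theta\in\mathcal T}\langle G_j,W_j/B_j\rangle,$$
where $G_j$ has independent standard normal entries.

**Theorem 4.3.** *For all positive values of the norm bounds and every shift $\Lambda:\mathcal T\to[0,\infty)$,*

$$\mathfrak R_S(\widehat\ell_{\mathcal T})\le\sqrt{2\pi(3L+2)}\;\frac{B_w\Gamma B_X}{\gamma\sqrt n}\Big(1+\sum_{j=1}^{3L+1}\omega_j\Big). \tag{3}$$

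*The same bound holds for $\widetilde\ell_{\mathcal T}$ when $B_X$ is replaced by $B_X+\epsilon\sqrt d$, including inside $\Gamma$. Moreover, the risk bound (1) holds for every continuous shift $\Lambda\ge\Lambda_*$ on $\mathcal P$.*

**Remark 4.4.** The proof is in Appendix B. The right side of (3) involves neither $m$ nor $\epsilon$. For the surrogate loss, the whole cost of the attack appears in the empirical term of (1).

We now recover the theorem of Jiang et al. This step, carried out in Appendix C, is only a comparison of constants.

**Theorem 4.5.** *Choose the upper bounds so that*

$$L_\sigma,\ B_X,\ B_{QK}^{(l)},\ B_V^{(l)},\ B_C^{(l)}\ \ge1\qquad(l\in[L]). \tag{N}$$

*(i) For the shift $\Lambda=2\epsilon\Lambda_0$, the risk bound (1) holds, and*

$$\mathfrak R_S(\widehat\ell_{\mathcal P})\le\frac{36^LPB_X}{\gamma\sqrt n}\cdot2K\sqrt{2\log2d}\;N\Omega\,B_w. \tag{4}$$

*In particular, if $B_w\le1$, then (2) holds with $c=36$, even without its second term.*

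*(ii) For the printed shift $\Lambda=\Lambda_0$, both (1) and (2) hold for every $B_w$, but the surrogate loss is identically $1$.*

**Remark 4.6.** Part (i) differs from the printed statement in three ways.

1. *Convention (N).* These constants are upper bounds, so rounding them up to one excludes no network and no distribution, although it can enlarge the estimate. Without (N) the theorem is false (Section 5).
2. *The factor $2\epsilon$ in the shift.* This factor is present in the single-layer shift of Jiang et al. and absent from their multi-layer one. Part (ii) shows that the theorem is vacuous without it.
3. *The factor $B_w$ in the first term.* Equivalently, one normalizes $B_w$ to one by dividing $w$ and $\gamma$ by it, which changes neither the classifier nor the loss. The factor cannot be omitted (Section 5.2).

The proof uses only upper bounds on spectral norms and lower bounds on $N,N'$, and the latter are attained by rank-one matrices. The theorem therefore also holds if $\|\cdot\|_2$ is read as the Frobenius norm, or $\|\cdot\|_1$ as the entrywise norm.

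The dependence of (2) on $d$ is not logarithmic, since (N) implies $\Omega\ge d^L$. Section 5.2 shows that no logarithmic bound holds on $\mathcal P$. One does hold under $\ell_1$ constraints.

**Corollary 4.7.** *Let $s\ge1$, $\bar d=\max\{d,d_1,K\}$ and $\mathcal T=\{\Theta\in\mathcal P:\|W_j\|_{1,1}\le sB_j\text{ for all }j\}$. For every shift, and without assuming (N),*

$$\mathfrak R_S(\widehat\ell_{\mathcal T})\le2\sqrt\pi\,(3L+2)^{3/2}\,\frac{sB_w\Gamma B_X}{\gamma}\sqrt{\frac{\log(2d\bar d)}{n}} .$$

*The same holds for $\widetilde\ell_{\mathcal T}$ with $B_X+\epsilon\sqrt d$ in place of $B_X$ throughout.*

## 5 Counterexamples

Both examples have $L=1$, $m=K=2$, class token $0$ and all labels equal to $1$. For a scale $t\ge1$, the bounds are

$$L_\sigma=B_{QK}=B_C=1,\qquad B_X=t,\qquad B_V=1/t .$$

Thus $P=1/t$ and $\Psi=\sqrt2$. The networks we exhibit have $W_{QK}=0$ and $W_C=I$, so attention returns half of the single patch.

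### 5.1 The Printed Risk Bound

Let $d=d_1=1$, $t=64$, $\epsilon=2t$, $\gamma=1/4$ and $B_w=1$, and let $\sigma$ be the identity. Let the patch equal $t$ almost surely, and take $W_V=1/t$ and $w=(0,-1)$.

The clean margin is $1/2$. Moving the patch to $-t$ makes the margin $-1/2$, so $R_\epsilon=1$. On the other hand, $\Psi'=3$ and $\Lambda_0=(3+3\sqrt2)/64<1/8$, so the empirical term of (1) is zero. All sample points coincide, so $\mathfrak R_S(\widehat\ell_{\mathcal P})\le\frac1n\mathbb E|\sum_is_i|\le n^{-1/2}$.

Hence (1) with $\Lambda=\Lambda_0$ fails almost surely for large $n$. The block weights are scalars and the true-class score is identically zero, so this failure does not depend on how the matrix norms or $\widetilde X^i$ are read.

### 5.2 The Printed Complexity Bound

Let $\sigma$ be the ReLU, let $0<\epsilon\le1$, and let $n=d=d_1$ be a power of two. The patch of $X^i$ is $te_i$. Let $U$ be the Sylvester–Hadamard matrix. It has entries $\pm1$, satisfies $\|U\|_2=\sqrt d$, and has at least $d/2$ positive entries in each row. Put $B_w=b$ and $\gamma=b/8$. For $\xi\in\{0,1\}^d$, take

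$$W_V=\frac{\operatorname{diag}(\xi)\,U}{t\sqrt d},\qquad w_1=\frac b{\sqrt d}\mathbf 1,\qquad w_2=0 .$$

The margin at $X^i$ is $0$ if $\xi_i=0$ and at least $b/4$ if $\xi_i=1$. If $\Lambda\le\gamma$ on these networks, their losses are $1-\xi_i$. Every binary pattern then occurs, and $\mathfrak R_S(\widehat\ell_{\mathcal P})=1/2$.

Here $\Psi'\le2d$, $\Omega\le6d$ and $\Lambda_0\le6bd^{3/2}/t$. The right side of (2) is at most

$$\frac{8c}{\sqrt d}\Big(\frac{24\,d^{3/2}\sqrt{2\log2d}}{tb}+\sqrt2\Big).$$

Given $c$, fix $d$ so that $8\sqrt2\,c/\sqrt d<1/4$. Each of the following choices gives $\Lambda\le\gamma$.

- Take $b=1$ and $t$ large. Then (2) fails for both $\Lambda_0$ and $2\epsilon\Lambda_0$, so (N) cannot be dropped.
- Take $t=1$, $b$ large and $\epsilon$ small. Then (N) holds but (2) fails for $2\epsilon\Lambda_0$, so the factor $B_w$ in (4) is needed.
- Take $t=b=1$, $\epsilon$ small and $\Lambda=2\epsilon\Lambda_0$. Every norm bound equals one, yet the complexity is $1/2$ at $n=d$, for arbitrarily large $d$. This excludes the rate $\sqrt{\log(d)/n}$ on $\mathcal P$.

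## 6 Conclusions

The adversarial generalization bound for deep ViTs follows from a block perturbation estimate and one Gaussian comparison, once the worst-case error is treated as a parameter. The printed statement needs the amendments of Remark 4.6, whereas Theorem 4.3 holds for all norm bounds. Logarithmic dependence on the dimension holds under $\ell_1$ constraints and fails under spectral constraints alone.

## Appendix A: Perturbation Estimates

**Proof of Lemma 4.1.** At a point where softmax takes the value $p$, its derivative in direction $v$ has entries $p_j(v_j-\langle p,v\rangle)$. The $\ell_1$ norm of this vector is the mean absolute deviation of $v$ under $p$. It is at most the standard deviation, and hence at most $\|v\|_\infty$. So softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.

Put $\Delta=\|H-H'\|_{\rm row}$ and $A=\operatorname{softmax}(HQH^\top)H$, and define $A'$ likewise from $H',Q'$. The rows of $A$ are averages of rows of $H$, so $\|A\|_{\rm row}\le r$. Since $\|H'\|_{\rm row}\le r+\Delta$, corresponding entries of $HQH^\top$ and $H'Q'H'^\top$ differ by at most $r^2\|Q-Q'\|_2+B_{QK}\Delta(2r+\Delta)$.

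Each row of $A-A'$ has the form $p'(H-H')+(p-p')H$, where $p,p'$ are the corresponding rows of attention weights. Therefore

$$\|A-A'\|_{\rm row}\le\Delta+r\min\big\{2,\ r^2\|Q-Q'\|_2+B_{QK}\Delta(2r+\Delta)\big\}.$$

Use the first entry of the minimum if $\Delta>r$ and the second otherwise. In both cases,

$$\|A-A'\|_{\rm row}\le\kappa\big(\Delta+r\|Q-Q'\|_2/B_{QK}\big).$$

On each row, $\Pi$ is $1$-Lipschitz and $\sigma\circ\Pi\circ\sigma$ is $L_\sigma^2$-Lipschitz, and both fix $0$. This gives $\|T(H)\|_{\rm row}\le L_\sigma^2B_CB_Vr\le\lambda r$. Changing first $C$, then $V$, then $A$ gives

$$\|T(H)-T'(H')\|_{\rm row}\le L_\sigma^2B_CB_V\Big(\frac{r\|C-C'\|_2}{B_C}+\frac{r\|V-V'\|_2}{B_V}+\|A-A'\|_{\rm row}\Big),$$

which is at most $\lambda(\Delta+r\eta)$. ∎

**Proof of Lemma 4.2.** Run $\Theta$ on $X$ and $\Theta'$ on an arbitrary $X'$, and let $\eta_l$ be the value of $\eta$ for block $l$. Since $\|H_l\|_{\rm row}\le1$ for $l\ge1$, Lemma 4.1 applies to every block. By induction,

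$$\|H_l\|_{\rm row}\le\lambda_1\cdots\lambda_lB_X,$$

$$\|H_l-H_l'\|_{\rm row}\le\lambda_1\cdots\lambda_l\Big(\|X-X'\|_{\rm row}+B_X\sum_{a\le l}\eta_a\Big).$$

The margin is $2$-Lipschitz in the scores for the $\ell_\infty$ norm and vanishes when they are zero. Together with $\|h\|_2\le\Gamma B_X$, this gives (a). Next,

$$|w_k^\top h-w_k'^\top h'|\le\|w-w'\|_2\,\Gamma B_X+\|w_k'\|_2\,\|h-h'\|_2 .$$

Taking $X'=X$ gives (b). Taking $\Theta'=\Theta$ and $X'=\widetilde X$, for which $\|X-\widetilde X\|_{\rm row}\le\epsilon\sqrt d$, gives (c). ∎

## Appendix B: Proof of Theorem 4.3

*The shift as a parameter.* Put $\tau=\min\{\Lambda(\Theta)/D,1\}$. Replacing $\Lambda$ by $D\tau$ does not change the loss, because by Lemma 4.2(a) every shift of at least $D$ gives loss $1$. Consider the Euclidean vector

$$u_\Theta=(\tau,\,W_1/B_1,\dots,W_{3L+1}/B_{3L+1}).$$

Lemma 4.2(b), the inequality $\|\cdot\|_2\le\|\cdot\|_F$ and Cauchy–Schwarz give

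$$|\widehat\ell_\Theta(X,y)-\widehat\ell_{\Theta'}(X,y)|\le\beta\|u_\Theta-u_{\Theta'}\|,\qquad\beta=\frac{D\sqrt{3L+2}}\gamma. \tag{5}$$

*Gaussian comparison.* Let $g_1,\dots,g_n$ be independent standard normals and let $G$ be a standard normal vector. Define

$$Y_\Theta=\sum_ig_i\,\widehat\ell_\Theta(X^i,y^i),\qquad Z_\Theta=\beta\sqrt n\,\langle G,u_\Theta\rangle .$$

By (5),
$$\mathbb E(Y_\Theta-Y_{\Theta'})^2\le n\beta^2\|u_\Theta-u_{\Theta'}\|^2=\mathbb E(Z_\Theta-Z_{\Theta'})^2.$$
Write $g_i=s_i|g_i|$ and recall that $\mathbb E|g_i|=\sqrt{2/\pi}$. Jensen's inequality in the $|g_i|$, followed by Lemma 3.3, gives

$$\sqrt{2/\pi}\;n\,\mathfrak R_S(\widehat\ell_{\mathcal T})\le\mathbb E\sup_{\mathcal T}Y_\Theta\le\mathbb E\sup_{\mathcal T}Z_\Theta\le\beta\sqrt n\Big(1+\sum_j\omega_j\Big).$$

The last step maximizes over $\tau\in[0,1]$ and over each matrix separately. This is (3).

*The exact loss.* Attacked inputs have rows of norm at most $B_X+\epsilon\sqrt d$, and a maximum of $\beta$-Lipschitz functions is $\beta$-Lipschitz. So (5) holds for $\widetilde\ell$ with $\tau=0$ and the enlarged input bound, and the same comparison applies.

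*The risk bound.* Let $\Lambda\ge\Lambda_*$. If some $\widetilde X\in\mathcal B_\infty^\epsilon(X)$ is misclassified, then $M_\Theta(\widetilde X,y)\le0$. Lemma 4.2(c) then gives $M_\Theta(X,y)\le\Lambda(\Theta)$, so $\widehat\ell_\Theta(X,y)=1$. Hence $R_\epsilon(\Theta)\le\mathbb E\widehat\ell_\Theta$. Since $\widehat\ell_\Theta\le\mathbb 1\{M_\Theta\le\gamma+\Lambda\}$, Lemma 3.2 yields (1). ∎

## Appendix C: Proofs of Theorem 4.5 and Corollary 4.7

**Proof of Theorem 4.5.** We first show that (N) implies

$$P\Omega\ge\Gamma\max\{\sqrt d,\ d/3\}^L. \tag{6}$$

Fix $l$, and put $t=B_{QK}^{(l)}B_X^2\ge1$ and $x=t(2+\sqrt2\,d)$. Then $\kappa_l\le1+3t$. Since $\Psi\ge\sqrt2L_\sigma B_X$ and $\Psi'\ge dL_\sigma B_X$, the $l$-th factor of $\Omega$ is at least

$$1+L_\sigma^2x=L_\sigma(1+x)+(L_\sigma-1)(L_\sigma x-1)\ge L_\sigma(1+x).$$

We have $1+x\ge4td/3\ge(1+3t)d/3$. Also, with $z=\sqrt d$,

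$$1+x-(1+3t)z=(\sqrt2z^2-4z+3)+(t-1)(\sqrt2z^2-3z+2)\ge0,$$

because both quadratics have negative discriminant. So the $l$-th factor of $\Omega$ is at least $L_\sigma\kappa_l\max\{\sqrt d,d/3\}$. As $\Gamma=P\prod_l(L_\sigma\kappa_l)$, this proves (6).

(i) By (6), $2\epsilon\Lambda_0\ge\Lambda_*$, so Theorem 4.3 gives (1).

A $p\times q$ weight satisfies $\|W_j\|_F\le\sqrt{\min(p,q)}\,B_j$, so $\omega_j\le\sqrt{pq\min(p,q)}$ by Cauchy–Schwarz. The widths are thus at most $d\sqrt{d_1}$ for $W_V$ and $W_C$, at most $K\sqrt d$ for $w$, and at most $d^{3/2}$ for $W_{QK}$.

When $L=1$, the loss depends on $W_{QK}$ only through $v^\top W_{QK}$, where $v$ is a unit vector of which the class token is a multiple. Restricting to matrices $W_{QK}=va^\top$ with $\|a\|_2\le B_{QK}$ then leaves the loss class unchanged and reduces that width to at most $\sqrt d$.

In all cases, each of the $3L+2$ summands in (3) is at most $Kd^L\sqrt{d_1}\le Kd^LN$. Since $\Gamma d^L\le3^LP\Omega$ by (6),

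$$\mathfrak R_S(\widehat\ell_{\mathcal P})\le\sqrt{2\pi}\,(3L+2)^{3/2}\,3^L\,\frac{PB_X\,KN\Omega B_w}{\gamma\sqrt n}.$$

Now (4) follows from $3L+2\le5^L$, $\sqrt{2\pi}\le1.07\cdot2\sqrt{2\log2}$ and $1.07\cdot3\cdot5^{3/2}<36$.

(ii) By (6), $P\Omega\ge\Gamma\ge3$. Since $\|h\|_2\le1$, we get $M_\Theta\le2\max_k\|w_k\|_2\le\Lambda_0$. So the surrogate loss is identically $1$, its complexity is $0$, and the empirical term of (1) equals $1$. ∎

**Proof of Corollary 4.7.** Each $G_j$ has at most $d\bar d$ entries. By Hölder's inequality and the standard bound on Gaussian maxima,
$$\omega_j\le s\,\mathbb E\max_{a,b}|(G_j)_{ab}|\le s\sqrt{2\log(2d\bar d)}.$$
The right side exceeds $1$, so it bounds all $3L+2$ summands in (3). ∎

## References

[Bartlett and Mendelson, 2002] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 3:463–482, 2002.

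[Edelman et al., 2022] B. L. Edelman, S. Goel, S. Kakade, and C. Zhang. Inductive biases and variable creation in self-attention mechanisms. In *ICML*, 2022.

[Jiang et al.] Z. Jiang, C. Cao, H. Li, H. Chen, and R. Lan. Generalization analysis for adversarial vision transformers.

[Long and Sedghi, 2020] P. M. Long and H. Sedghi. Generalization bounds for deep convolutional neural networks. In *ICLR*, 2020.

[Mohri et al., 2018] M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

[Sakai and Imaizumi, 2026] M. Sakai and M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297, 2026.

[Trauger and Tewari, 2024] J. Trauger and A. Tewari. Sequence length independent norm-based generalization bounds for Transformers. In *AISTATS*, 2024.

[Vardi et al., 2022] G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233, 2022.

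[Vershynin, 2018] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[Wen et al., 2025] W. Wen, H. Li, T. Gong, and H. Chen. Towards generalization bounds of GCNs for adversarially robust node classification. In *ICLR*, 2025.

[Xiao et al., 2026] J. Xiao, Y. Fan, R. Sun, and Z.-Q. Luo. Adversarial Rademacher complexity of deep neural networks. *JMLR*, 27:1–46, 2026.

[Yin et al., 2019] D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. In *ICML*, 2019.
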